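# An Exact Convergence Criterion for Bayesian Quadrature on Grids with Regular Spectral Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods make Bayesian quadrature (BQ) available for any shift-invariant kernel, but do not say which kernels give a convergent rule when the prior is wrong. We study this question for noise-free BQ with the uniform measure and a fixed kernel. We assume that its spectral density $S$ is *regular*: positive and radial, with a log-log decay rate that is nondecreasing and doubling. On equispaced nodes in $[0,1]$, we prove that BQ converges for every continuous integrand if and only if
$$\sqrt{G(r)/S(r)}=O\big(r\log r\,(\log\log r)^2\big),$$
where $G(r)$ is the geometric mean of $S$ on $[0,r]$. The same criterion holds for tensor powers of the kernel on tensor grids. The boundary lies inside the class of infinitely smooth kernels. For $S(r)=\exp(-\tau\log^2(1+r))$ the criterion holds exactly when $\tau\le1$, and the univariate rule then has optimal order on every Hölder class. In any dimension, a log-log decay rate that outgrows $\log r$ forces divergence for some $C^\infty$ integrand, on grids and on Halton points.

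## 1 INTRODUCTION

Numerical integration is most delicate when evaluations are expensive and little is known about the integrand. Bayesian quadrature (Diaconis, 1988; O'Hagan, 1991) models the integrand by a Gaussian process (GP) and integrates the posterior. The result is a rule
$$\int_{[0,1]^d}f(x)\,dx\approx\sum_j w_jf(x_j),\tag{1}$$
whose weights depend only on the nodes and the kernel.

The kernel has usually come from the short list of those with closed-form means. Warren, Oliveira and Ramos (2022) lifted this restriction with generalized Bayesian quadrature (GBQ), which needs only samples from the spectral density. They tested it on smooth and discontinuous integrands, and found that the choice of kernel matters. Their error bound, however, assumes that the integrand lies in the reproducing kernel Hilbert space of the chosen kernel, which a user can rarely check.

Once every spectral density is available, one must ask which of them can be trusted. The classical minimum requirement is that (1) converge for every continuous function. Existing work treats two extremes: kernels of finite smoothness, and analytic kernels such as the radial basis function (RBF) kernel, which exhibit Runge's phenomenon. We locate the transition between them. Throughout, observations are exact, the measure is uniform, and the kernel is fixed and regular in the sense of Definition 1.

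**Contributions**

- On equispaced nodes in one dimension, we determine the $\ell^1$ distance from the BQ weights to the trapezoidal weights up to constant factors, over a range of kernels that contains the transition.
- We deduce a necessary and sufficient condition on the spectral density for convergence on all continuous integrands, on these nodes and their tensor products.
- We exhibit fixed, infinitely smooth kernels for which the univariate rule is stable and has optimal order on every Hölder class.
- In any dimension, we show that much faster spectral decay makes the weights blow up on evenly spread designs. For the RBF kernel this covers grids, Halton points and independent uniform nodes.

## 2 RELATED WORKS

Pólya (1933) characterized convergent quadrature rules and showed that Newton–Cotes rules fail the test. For BQ, Karvonen, Kanagawa and Särkkä (2019) bound the sum of absolute weights for kernels of finite smoothness, building on De Marchi and Schaback (2010). They also point out the Runge phenomenon for infinitely smooth kernels, which their stability results do not cover. Kanagawa, Sriperumbudur and Fukumizu (2020) obtain rates under misspecification for Sobolev kernels. Mahsereci and Karvonen (2026) survey the field.

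At the analytic extreme, Platte and Driscoll (2005) analyze Gaussian interpolation by potential theory. Platte, Trefethen and Kuijlaars (2011) show that fast approximation from equispaced samples must be unstable, using the inequality of Coppersmith and Rivlin (1992). Our lower bound for general designs adapts their idea of a polynomial that is small at the nodes and large between them. Our Hölder rates use the band-limited approximation argument of Narcowich, Ward and Wendland (2006).

The closest work in method concerns half-line problems. Schoenberg and Silliman (1974) compute semicardinal quadrature formulas for splines of fixed order, and Bejancu (2020) treats semicardinal kernel interpolation by Wiener–Hopf factorization. Stein (1995) studies asymptotically optimal prediction of integrals for algebraically decaying spectra. We also use the classical factorization. The new difficulty is that the effective order of the kernel grows with the number of nodes, so the estimates must be sharp in that order, in $\ell^1$, on a finite interval. To our knowledge, no necessary and sufficient spectral condition was known.

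## 3 PRELIMINARIES

### 3.1 BAYESIAN QUADRATURE

We place a centered GP prior on $f$, with kernel
$$k(x,x')=\int_{\mathbb R^d}e^{i\omega\cdot(x-x')}S(|\omega|)\,d\omega .$$
Under this prior, a rule with weights $v$ has mean squared error
$$\mathrm{MSE}(v)=\int_{\mathbb R^d}\Big|\int_{[0,1]^d}e^{i\omega\cdot x}dx-\sum_jv_je^{i\omega\cdot x_j}\Big|^2S(|\omega|)\,d\omega.\tag{2}$$
The BQ weights $w$ minimize (2), and $V=\mathrm{MSE}(w)$ is the posterior variance. If $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega$, then Cauchy–Schwarz gives
$$\Big|\int_{[0,1]^d} f-\sum_jv_jf(x_j)\Big|^2\le\mathrm{MSE}(v)\int\frac{|\hat f(\omega)|^2}{S(|\omega|)}\,d\omega.\tag{3}$$

### 3.2 STABILITY AND CONVERGENCE

We call a sequence of rules *consistent* if it converges to the integral for every $f\in C([0,1]^d)$. The following is an instance of the Banach–Steinhaus theorem.

**Theorem 1** (Pólya, 1933)**.** *A sequence of rules is consistent if and only if it converges on a dense subset of $C([0,1]^d)$ and the sums $\|w\|_1=\sum_j|w_j|$ are bounded.*

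The *grid* consists of the nodes $j/n$, $j\in\{0,\dots,n\}^d$. Let $w^{\rm tr}$ denote its trapezoidal weights, and put
$$\Delta_n=\|w-w^{\rm tr}\|_1 .$$
Since $k$ is continuous, $V\le\mathrm{MSE}(w^{\rm tr})\to0$. For a positive continuous spectral density, (3) then gives convergence on band-limited Schwartz functions, whose restrictions are dense. Hence BQ on grids is consistent exactly when $\Delta_n$ is bounded. If $\Delta_n\to0$, it converges for every Riemann integrable function.

## 4 CONVERGENCE OF BAYESIAN QUADRATURE

### 4.1 REGULAR SPECTRAL KERNELS

**Definition 1** (Regular Spectral Density)**.** *Let $S:[0,\infty)\to(0,\infty)$ be continuous, and continuously differentiable on $(0,\infty)$, with $S(|\omega|)$ integrable on $\mathbb R^d$. Its order at frequency $r$ is*
$$m(r)=-\frac{rS'(r)}{2S(r)} .$$
*We call $S$ regular if $m$ is nonnegative and nondecreasing, and $m(2r)\le\lambda\,m(r)$ for some $\lambda$ and all large $r$.*

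The Matérn and RBF densities are regular. Near frequency $r$, a regular kernel resembles a Sobolev kernel of order $m(r)$. We define
$$G(r)=\exp\Big(\frac1r\int_0^r\log S\Big),\qquad E(r)=\frac12\log\frac{G(r)}{S(r)}=\frac1r\int_0^rm(t)\,dt .$$
Constants in $O(\cdot)$ and $\asymp$ may depend on the kernel, but not on $n$.

### 4.2 EQUISPACED NODES

Near an endpoint the posterior must extrapolate. The one-step prediction variance is governed by $G(\pi n)$, while an alternating pattern of weights is penalized only by $S(\pi n)$. The ratio of the two controls the size of the weights.

**Theorem 2** (Size of the Weights)**.** *Let $d=1$ and let $S$ be regular.*

1. *If $m$ is bounded, then $\Delta_n=O(1/n)$.*
2. *If $m$ is unbounded, then for all large $n$ with $m(\pi n)\le n^{1/7}$,*
$$\Delta_n\asymp\frac{1}{n\,m(\pi n)\log^2m(\pi n)}\sqrt{\frac{G(\pi n)}{S(\pi n)}}.\tag{4}$$

Our main result needs no restriction on the growth of $m$ beyond regularity.

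**Theorem 3** (Convergence Criterion)**.** *Let $d=1$ and let $S$ be regular. BQ on grids is consistent if and only if*
$$\sqrt{G(r)/S(r)}=O\big(r\log r\,(\log\log r)^2\big)\qquad(r\to\infty).\tag{5}$$
*The same equivalence holds in every dimension for the product kernel $\prod_lk(x_l,x_l')$.*

The weights also determine the error at every finite smoothness.

**Theorem 4** (Rates Under Misspecification)**.** *Let $d=1$ and let $S$ be regular, with $m$ unbounded and $m(\pi n)\le n^{1/7}$ for large $n$. For each $\alpha>0$, BQ on grids satisfies*
$$\sup_{\|f\|_{C^\alpha[0,1]}\le1}\Big|\int_0^1f-\sum_jw_jf(j/n)\Big|\asymp n^{-\alpha}(1+\Delta_n),$$
*with constants that also depend on $\alpha$.*

The order $n^{-\alpha}$ is the best possible for deterministic rules. Thus every regular kernel of unbounded order that satisfies (5) is rate-optimal on all Hölder classes at once.

### 4.3 GENERAL DESIGNS IN ANY DIMENSION

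**Definition 2** (Spread Designs)**.** *Let $0<h\le1\le a$. A finite set $X\subset[0,1]^d$ is $(h,a)$-spread if:*

1. *every closed axis-parallel cube of side $h$ in $[0,1]^d$ contains a node;*
2. *for each $t\ge h$, at most $at/h^d$ nodes have first coordinate at most $t$.*

We use one result on scattered data.

**Lemma 1** (Madych and Nelson, 1992, Lemma 1)**.** *There are an integer $\gamma_d$ and a constant $C_d$ with the following property. Divide a cube into $(\gamma_dJ)^d$ equal subcubes and select a point from each. The maximum modulus on the cube of a polynomial of degree less than $J$ is at most $C_d^J$ times its maximum modulus at those points.*

**Theorem 5** (Isotropic Kernels)**.** *Let $S$ be regular on $\mathbb R^d$.*

1. *On grids, $\Delta_n=O(e^{b\,m(\pi n)}/\sqrt n)$ for large $n$ with $m(\pi n)\le n$. Here $b$ depends only on $d$ and $\lambda$.*
2. *There are $\kappa,c,C>0$, depending only on $d$, such that the following holds. If $X$ is $(h,a)$-spread and*
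$$M:=\min\{m(\kappa/h),\,\kappa/h\}\ge Ca^4\log(2/h),$$
*then $\|w\|_1\ge\exp(cM/a^2)$. The same bound holds for all weights $v$ on $X$ with $\mathrm{MSE}(v)\le4V$.*

**Corollary 1.** *Let $S$ be regular on $\mathbb R^d$, with $m(r)/\log r\to\infty$. On grids, and on initial segments of the Halton sequence, there is an $f\in C^\infty([0,1]^d)$ whose BQ estimates are unbounded. If $m(r)/\log^5r\to\infty$, the same holds almost surely for independent uniform nodes.*

All proofs are in the supplement.

## 5 EXAMPLES

### 5.1 1D EXAMPLES

Table 1 applies the theorems to several spectral densities. Its entries are derived, not simulated.

**Table 1: BQ on Equispaced Nodes in $[0,1]$**

| Kernel | $S(r)$ | $\Delta_n$ | Consistent |
|---|---|---|---|
| Matérn-$\nu$ | $(1+r^2)^{-\nu-1/2}$ | $O(1/n)$ | yes |
| Log-normal | $e^{-\tau\log^2(1+r)}$, $\tau>0$ | $\asymp \dfrac{n^{\tau-1}}{\log n\,(\log\log n)^2}$ | iff $\tau\le1$ |
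| Stretched exponential | $e^{-r^\gamma}$, $0<\gamma<1/7$ | $\asymp\dfrac{\exp\big(\gamma(\pi n)^\gamma/(2+2\gamma)\big)}{n^{1+\gamma}\log^2n}$ | no |
| Cauchy, RBF | $e^{-r}$, $e^{-r^2/2}$ | $\ge e^{cn}$ for large $n$ | no |

For the log-normal density, $m(r)=\tau\frac r{1+r}\log(1+r)$ and $E(r)=\tau\log r+O(1)$. When $\tau\le1$, the rule converges for every Riemann integrable function, including piecewise polynomials with jumps. Its error is $O(n^{-\alpha})$ on every $C^\alpha$. This kernel suits a spectral method, because under its spectral distribution $\log(1+|\omega|)$ is a truncated normal variable.

### 5.2 HIGHER-DIMENSIONAL EXAMPLES

For isotropic Matérn kernels on grids, Theorem 5 gives $\|w\|_1\to1$. For the isotropic log-normal kernel, it gives constants $0<\tau_d\le\tau_d'$ such that BQ on grids is consistent for $\tau<\tau_d$ and inconsistent for $\tau>\tau_d'$. For the RBF kernel on $N$ grid or Halton points, it gives $\|w\|_1\ge\exp(cN^{1/d})$ for large $N$.

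## 6 DISCUSSION

Within the regular class, the consistency of univariate BQ on grids is decided by one spectral quantity. Infinite smoothness alone does not cause divergence. The transition occurs near the density $|\omega|^{-\log|\omega|}$, and the infinitely smooth kernels on its stable side adapt to every Hölder exponent without tuning.

Our results concern the exact kernel and noise-free data. They do not cover finite random-feature approximations, a fixed noise variance, or hyperparameters that change with $n$. For isotropic kernels with $d\ge2$, we locate the transition only up to a constant in the exponent. For Halton and random nodes we prove divergence only. It remains open whether clustering nodes at the boundary restores consistency for every regular kernel.

## REFERENCES

Bejancu, A. (2020). "Wiener–Hopf difference equations and semi-cardinal interpolation with integrable convolution kernels." arXiv preprint.

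Coppersmith, D. and T. J. Rivlin (1992). "The growth of polynomials bounded at equally spaced points." *SIAM J. Math. Anal.* 23.

De Marchi, S. and R. Schaback (2010). "Stability of kernel-based interpolation." *Adv. Comput. Math.* 32.

Diaconis, P. (1988). "Bayesian numerical analysis." *Statistical Decision Theory and Related Topics IV*.

Kanagawa, M., B. K. Sriperumbudur and K. Fukumizu (2020). "Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings." *Found. Comput. Math.* 20.

Karvonen, T., M. Kanagawa and S. Särkkä (2019). "On the positivity and magnitudes of Bayesian quadrature weights." *Stat. Comput.* 29.

Madych, W. R. and S. A. Nelson (1992). "Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation." *J. Approx. Theory* 70.

Mahsereci, M. and T. Karvonen (2026). "Bayesian quadrature." arXiv:2602.16218.

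Narcowich, F. J., J. D. Ward and H. Wendland (2006). "Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions." *Constr. Approx.* 24.

O'Hagan, A. (1991). "Bayes–Hermite quadrature." *J. Stat. Plan. Inference* 29.

Platte, R. B. and T. A. Driscoll (2005). "Polynomials and potential theory for Gaussian radial basis function interpolation." *SIAM J. Numer. Anal.* 43.

Platte, R. B., L. N. Trefethen and A. B. J. Kuijlaars (2011). "Impossibility of fast stable approximation of analytic functions from equispaced samples." *SIAM Rev.* 53.

Pólya, G. (1933). "Über die Konvergenz von Quadraturverfahren." *Math. Z.* 37.

Schoenberg, I. J. and S. D. Silliman (1974). "On semicardinal quadrature formulae." *Math. Comp.* 28.

Stein, M. L. (1995). "Predicting integrals of stochastic processes." *Ann. Appl. Probab.* 5.

Warren, H., R. Oliveira and F. Ramos (2022). "Generalized Bayesian quadrature with spectral kernels." *UAI*.

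---

# Supplementary Materials

## A Derivation of the Grid Problem

Until Section B.6, $n$ is large, $m=m(\pi n)$ and $E=E(\pi n)$. Positive constants $c,C$ may depend on the kernel and change from line to line.

### A.1 The Weights as a Projection

For a function $u$ on $[-\pi,\pi]^d$, let $u_j$ denote its Fourier coefficients, $\|u\|_2^2=\sum|u_j|^2$ its normalized squared $L^2$ norm, and $\|u\|_{\ell^1}=\sum|u_j|$. Put
$$s(\xi)=\frac{S(n|\xi|)}{S(\pi n)},\qquad T(\xi)=\prod_{l=1}^d\frac{e^{in\xi_l}-1}{i\xi_l},\qquad W(\theta)=n^d\sum_jw_je^{ij\cdot\theta}.$$
Define $U$ like $W$, using the trapezoidal weights. Substituting $\omega=n\xi$ in (2) gives
$$\mathrm{MSE}(w)=n^{-d}S(\pi n)\int_{\mathbb R^d}|T-W|^2s\,d\xi.\tag{6}$$
With $\xi_k=\theta+2\pi k$, set
$$\sigma(\theta)=\sum_{k\in\mathbb Z^d}s(\xi_k),\qquad Y(\theta)=\frac1{\sigma(\theta)}\sum_kT(\xi_k)s(\xi_k),\qquad\|u\|_\sigma=\|u\sqrt\sigma\|_2 .$$
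Let $\Pi$ be the $\sigma$-orthogonal projection onto $\mathcal P_n=\mathrm{span}\{e^{ij\cdot\theta}:j\in\{0,\dots,n\}^d\}$. The normal equations for (6) say that $W=\Pi Y$. Note that $\Pi u=0$ means $(\sigma u)_j=0$ for all $j\in\{0,\dots,n\}^d$.

Inside norms, $T$ is restricted to $[-\pi,\pi]^d$. Plancherel's theorem gives $\|T\|_2^2\le n^d$.

### A.2 Boundary Corrections

Let $d=1$ and $z=e^{i\theta}$, so that $T=(z^n-1)/\log z$. We use the classical representation
$$\frac1{\log z}=\frac1{z-1}+\int_0^\infty\frac{\mu(t)}{z+t}\,dt,\qquad\mu(t)=\frac1{\pi^2+\log^2t},\tag{7}$$
which is Cauchy's formula on the plane slit along $(-\infty,0]$.

Let $P$ be a real polynomial of degree at most $n$ with no zero in $[-1,0]$. Put $P_t=P$ for $t\le1$ and $P_t(z)=z^nP(1/z)$ for $t>1$. Define
$$R(z)=\int_0^\infty\frac{P_t(z)}{P_t(-t)}\frac{\mu(t)}{z+t}\,dt,\qquad W_0=T+R+z^n\overline R .\tag{8}$$
Each $(1-P_t(z)/P_t(-t))/(z+t)$ is a real polynomial of degree less than $n$. Hence $1/\log z=1/(z-1)+Q+R$ for such a polynomial $Q$. Combining this identity with its conjugate gives
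$$W_0=\sum_{j=0}^nz^j-Q-z^n\overline Q\in\mathcal P_n .$$
After the substitution $t\mapsto1/t$, the part of $R$ from $t>1$ has modulus at most
$$|P(z)|\int_0^1\frac{t^{n-1}\mu(t)}{|P(-t)|\,|z+t|}\,dt.\tag{9}$$
We bound such integrals by Minkowski's inequality and $\|(z+t)^{-1}\|_2=(1-t^2)^{-1/2}$.

In particular, if $m\le n$, the choice $P=(1-z)^{\lceil m\rceil}$ gives
$$|W_0-T|\le|\theta|^{\lceil m\rceil}\varphi(\theta),\qquad\|\varphi\|_2\le C.\tag{10}$$

## B Proofs for the Theoretical Results

### B.1 Background

Regularity makes $\log S$ concave in $\log r$. The tangent line inequality and Jensen's inequality give
$$S(r)\le S(r')(r'/r)^{2m(r')}\quad(r,r'>0),\qquad G(r)\le S(r/e).\tag{11}$$
Continuity at zero forces $m(0+)=0$, and integrability forces $m(\infty)>d/2$. Doubling gives $cm\le E\le m$.

Fix $\beta\in(1/2,1]$ with $\beta<m(\infty)$, taking $\beta=1$ when the order is unbounded. Integrating $S'/S$ gives
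$$1/s(\theta)\le C\max(|\theta|,1/n)^{2\beta}\qquad(|\theta|\le\pi).\tag{12}$$
For $\theta\in[-\pi,\pi]^d$ we have $|\xi_k|\ge\pi|k|_\infty$ and $|T(\xi_k)|\le|T(\theta)|$. Together with (11), this gives
$$s(\xi)\le(\pi/|\xi|)^{2m},\qquad0\le\sigma-s\le C,\qquad|Y-T|\le C|T|/\sigma.\tag{13}$$

### B.2 Auxiliary Results

In Sections B.2–B.4 we take $d=1$.

**Lemma 2** (Aliasing)**.** *On $[-\pi,\pi]$:*

1. *$1\le s\le\sigma\le Cs$ and $|\sigma'|\le Cm\sigma/|\theta|$;*
2. *$\|Y-T\|_\sigma\le C$ and $|T-U|\le C$;*
3. *$\sum_{j=0}^n|Y_j-U_j|\le Cm$.*

*Proof.* The first bounds follow from monotonicity and (13). Next, $|s'(\xi)|=2m(n|\xi|)s(\xi)/|\xi|$, so $|s'(\theta)|\le2ms(\theta)/|\theta|$. We also have
$$\sum_{k\ne0}|s'(\xi_k)|\le Cm .$$
For bounded order this is immediate from (13). For unbounded order, doubling gives $m(n|\xi|)\le Cm(|\xi|/\pi)^C$ for $|\xi|\ge\pi$, and the factor $(\pi/|\xi|)^{2m}$ makes the sum converge uniformly for large $n$. This proves part 1.

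By (12), (13) and $|T|\le\min(n,2/|\theta|)$, we have $\|Y-T\|_\sigma^2\le C\int_{-\pi}^{\pi}|T|^2/s\le C$. The formula $U=(z^n-1)\cot(\theta/2)/(2i)$ completes part 2.

For part 3, write $Y-U=-i(z^n-1)B$, where
$$B=\frac1\sigma\sum_k\frac{s(\xi_k)}{\xi_k}-\frac12\cot\frac\theta2=\Big(\frac1\theta-\frac12\cot\frac\theta2\Big)+\frac1\sigma\sum_{k\ne0}\Big(\frac1{\xi_k}-\frac1\theta\Big)s(\xi_k).$$
The first expression shows that $B$ is periodic and continuous at $\pm\pi$. The second gives
$$|B|\le C|\theta|+\frac{C}{\sigma|\theta|},\qquad|B'|\le C+\frac{Cm}{\sigma\theta^2}.$$
Let $\tilde B$ equal $B$ outside $[-1/n,1/n]$, and interpolate linearly inside. By (12), $|\tilde B|\le C$ and $|\tilde B'|\le Cm|\theta|^{2\beta-2}$. So $\tilde B'$ has $L^q$ norm at most $Cm$ for some $q\in(1,2]$. The Hausdorff–Young and Hölder inequalities give $\|\tilde B\|_{\ell^1}\le Cm$.

Finally, $(z^n-1)(B-\tilde B)$ is bounded by $C$ and supported on an interval of length $2/n$. Each of its coefficients is therefore at most $C/n$. ∎

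The next lemma approximates $1/\sigma$ from below with small *relative* error.

**Lemma 3** (Polynomial Minorant)**.** *For each integer $K\ge2$ there is an even trigonometric polynomial $p$, of degree at most $C_1mK$, such that*
$$\Big(1+\frac1{K|\theta|}\Big)^{-Cm}\le p\,\sigma\le1\qquad(0<|\theta|\le\pi).$$

*Proof.* Here $|\cdot|$ denotes distance to $2\pi\mathbb Z$. By Lemma 2, there is an integer $m'\asymp m$ such that $\rho=\sigma^{-1/m'}$ satisfies $|(\log\rho)'|\le1/|\theta|$. Also $\rho(\theta')\le C\rho(\theta)$ whenever $|\theta'|\le|\theta|$. Considering $|t|\le|\theta|/2$ and $|t|>|\theta|/2$ separately, we get
$$|\rho(\theta+t)-\rho(\theta)|\le C\rho(\theta)|t|/|\theta| .$$

Let $L$ be a large constant. Let $J$ be a Jackson kernel of degree at most $LK$: it is even and nonnegative, with unit mass and first absolute moment at most $C/(LK)$. With $y=K|\theta|$,
$$|(J*\rho)/\rho-1|\le C/(Ly).\tag{14}$$
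Moreover $J*\rho\ge c\rho$. For $\theta\in[\pi/2,\pi]$ this follows from (14). For $\theta\in[0,\pi/2]$, the shifts $t\in[0,\pi]$ carry half the mass of $J$ and satisfy $|\theta+t|\ge\theta$.

Now put
$$F_k=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^2,\qquad\chi=1-\frac1K\sum_{k=1}^KF_k .$$
We have $F_1=1$, $F_k\le\min(1,C/(k\theta)^2)$, and $1-F_k\asymp\min(1,(k\theta)^2)$ for $k\ge2$. Summing gives
$$\chi\asymp\min(1,y^2),\qquad1-\chi\asymp\min(1,1/y).$$
Let $q=\chi\cdot(J*\rho)$. Since $\chi/y\le C(1-\chi)$, (14) gives $q\le\rho$ when $L$ is large enough. In the other direction,
$$q/\rho\ge\max\{1-C/y,\ c\min(1,y^2)\}\ge(1+1/y)^{-C'} .$$
Take $p=q^{m'}$. ∎

**Lemma 4** (Localization)**.** *If $\Pi u=0$ and $D\ge m^2$, then*
$$\sum_{D\le j\le n-D}|u_j|\le Cm\,(m^2/D)^{\beta-1/2}\|u\|_\sigma .$$
*Consequently $\sum_{j=0}^n|u_j|\le Cm\|u\|_\sigma$.*

*Proof.* We first show that
$$\Big(\sum_{D\le j\le n-D}|u_j|^2\Big)^{1/2}\le C(m^2/D)^\beta\|u\|_\sigma.\tag{15}$$
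We may assume $D\le n/2$. If $D<2C_1m$, then $m^2/D\ge c$, and (15) follows from $\sigma\ge1$.

Otherwise, take $p$ from Lemma 3 with $K=\lfloor D/(C_1m)\rfloor$. The coefficients of $\sigma u$ vanish on $[0,n]$, so those of $p\sigma u$ vanish on $[D,n-D]$. The left side of (15) is therefore at most
$$\|(1-p\sigma)u\|_2\le\sup_\theta\frac{\min\{1,\,Cm^2/(D|\theta|)\}}{\sqrt{\sigma(\theta)}}\ \|u\|_\sigma .$$
Now (12) gives (15).

Group the indices by their distance from $\{0,n\}$ into the ranges $[2^iD,2^{i+1}D)$. Cauchy–Schwarz and (15) give a geometric series, since $\beta>1/2$. This proves the first claim. For the second, take $D=m^2$ and apply Cauchy–Schwarz to the remaining indices. ∎

### B.3 Size of the Weights

*Proof of Theorem 2.* Put $u=W-Y$, so that $\Pi u=0$. For any $W_0\in\mathcal P_n$,
$$u=(I-\Pi)(W_0-Y).\tag{16}$$
If the order is bounded, then (10), (13) and Lemma 2 give $\|u\|_\sigma\le C$. Lemmas 2 and 4 now give $n\Delta_n\le C$, which is part 1.

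For part 2, we have $m\to\infty$, $m\le n^{1/7}$ and $\beta=1$.

**Step 1: the boundary profile.** Let $O$ be the outer function on the unit disc with $|O|^2=\sigma$ on the circle and $O(0)>0$. Since $\sigma$ is even, $O$ is positive on $(-1,1)$. Write $\langle\cdot\rangle_t$ for the Poisson mean at $-t$. Then $\log O(-t)=\langle\frac12\log\sigma\rangle_t$, which differs from $\langle\frac12\log s\rangle_t$ by at most $C$.

The Poisson kernel at $-t$ equals $1-2\,\partial_\theta\arg(1+te^{i\theta})$. Integration by parts gives
$$\langle\tfrac12\log s\rangle_t=E-\frac2\pi\int_0^\pi\frac{m(n\theta)}\theta\arg(1+te^{i\theta})\,d\theta .$$
The argument is at least $\frac t2\sin\theta$. For $t\le\frac12$ it is at most $2t\sin\theta$. Using doubling, we obtain
$$O(-t)\le Ce^{E-cmt}\quad(0\le t<1),\qquad O(-t)\ge e^{E-Cmt}\quad(0\le t\le\tfrac12).\tag{17}$$
Define
$$\varepsilon=\int_0^{1/2}O(-t)\mu(t)\,dt,\qquad H(z)=\int_0^{1/2}\frac{O(-t)\mu(t)}{z+t}\,dt .$$
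By (17),
$$\varepsilon\asymp\frac{e^E}{m\log^2m}.\tag{18}$$
For the lower bound, integrate over $[1/(2m),1/m]$. For the upper bound, split the integral at $m^{-1/2}$. In particular $\varepsilon\ge e^{cm}$. It remains to show that $n\Delta_n\asymp\varepsilon$.

The function $H$ has only negative Fourier indices. On the circle,
$$\|H\|_{\ell^1}\le2\varepsilon,\qquad|H'|\le4\varepsilon,\qquad|H|\ge\mathrm{Re}(zH)\ge\tfrac23\varepsilon .$$
Put
$$u_*=H/O+z^n\overline{H/O}.$$
Then $\sigma u_*=H\overline O+z^n\overline HO$. The first term has only negative indices, and the second has only indices above $n$. Hence $\Pi u_*=0$.

**Step 2: $u$ is close to $u_*$.** Apply Lemma 3 with $K=\lfloor n/(C_1m)\rfloor$. By the Fejér–Riesz theorem, $p=|P|^2$ for a real polynomial $P$ of degree at most $n$, with $P(0)>0$ and no zero in the open disc. Also $P(-1)\ne0$.

The function $OP$ is outer, and on the circle
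$$0\le-\log|OP|\le Cm\log\big(1+1/(K|\theta|)\big).$$
The right side decreases in $|\theta|$, while the Poisson kernel at $-t$ increases in $|\theta|$. By Chebyshev's integral inequality, the Poisson mean of the right side is at most its ordinary mean. That mean is at most $\delta:=Cm^2(\log n)/n$, and $\delta\le m^{-4}$ for large $n$. Therefore
$$e^{-\delta}\le O(-t)P(-t)\le1\quad(0\le t<1),\qquad\|OP-1\|_2^2\le2-2O(0)P(0)\le2\delta .$$

Use this $P$ in (8). The part of $OR$ from $t\le\frac12$ differs from $H$ by at most $C\varepsilon\sqrt\delta$ in $L^2$. By (9) and (17), the remaining part has norm at most $Ce^E(e^{-cm}+2^{-n})$. Thus $\|R-H/O\|_\sigma\le C\varepsilon/m^2$.

By (16) and $\Pi u_*=0$, we have $u-u_*=(I-\Pi)(W_0-Y-u_*)$. With Lemma 2, this yields
$$\|u-u_*\|_\sigma\le C\varepsilon/m^2,\qquad\|u\|_\sigma\le C\varepsilon,\qquad\|W_0-T\|_\sigma\le C\varepsilon.\tag{19}$$

**Step 3: the profile has bounded $\ell^1$ norm.** Fix an even Lipschitz cutoff $0\le\psi\le1$, equal to $0$ for $|\theta|\le2$ and to $1$ for $3\le|\theta|\le\pi$. Put $g=\psi/O$. By doubling,
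$$ce^{-Cm(\pi-|\theta|)}\le1/|O|\le e^{-cm(\pi-|\theta|)}\qquad(1\le|\theta|\le\pi).\tag{20}$$
Also $1/|O|\le e^{-cm}$ for $|\theta|\le3$. Hence $\|g\|_2^2\asymp1/m$ and $\int|g|\le C/m$. We claim that
$$\|g'\|_2\le Cm,\qquad\|g\|_{\ell^1}\le C.\tag{21}$$

Write $\frac12\log\sigma=\varphi_1+\varphi_2$, where $\varphi_1(\theta)=\frac12\log\sigma(\max(|\theta|,1))$. Then $|\varphi_1'|\le Cm$, while $\varphi_2$ is supported in $[-1,1]$ and has $L^1$ norm at most $Cm$. Let $\log O=\Psi_1+\Psi_2$ be the corresponding Herglotz integrals.

On the support of $\psi$ we have $|\partial_\theta\Psi_2|\le Cm$. The function $\Psi=\partial_\theta\Psi_1$ lies in the Hardy space $H^2$, vanishes at $0$, and has real part $\varphi_1'$. So $\|\Psi\|_2\le Cm$, which gives the first bound in (21).

For the second, put $t_0=1-1/m$ and $j_0=\mathrm{Im}\,\Psi(-t_0)$. The $L^2$ bound for conjugate functions, transported by a Möbius map, gives
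$$\langle|\Psi-ij_0|^2\rangle_{t_0}\le2\langle(\varphi_1')^2\rangle_{t_0}\le Cm^2 .$$
The Poisson kernel at $-t_0$ is at least $cm/(1+m^2(\pi-|\theta|)^2)$, which is at least $cm|g|^2$ by (20). Since
$$g'+ij_0g=\psi'/O-g\,(\Psi-ij_0+\partial_\theta\Psi_2),$$
we obtain $\|g'+ij_0g\|_2^2\le Cm$. Therefore
$$\|g\|_{\ell^1}^2\le\Big(\sum_j\frac1{m^2+(j+j_0)^2}\Big)\big(m^2\|g\|_2^2+\|g'+ij_0g\|_2^2\big)\le C .$$

**Step 4: upper bound.** We have $\psi u_*=gH+z^n\overline{gH}$, so $\|\psi u_*\|_{\ell^1}\le C\varepsilon$. By (19) and the bound on $1/|O|$ for $|\theta|\le3$, we also have $\|u-\psi u_*\|_2\le C\varepsilon/m^2$.

By Cauchy–Schwarz, the indices within distance $m^4$ of $\{0,n\}$ contribute at most $C\varepsilon$ to $\sum_{j=0}^n|u_j|$. By Lemma 4 with $D=m^4$, so do the other indices. Part 3 of Lemma 2 now gives $n\Delta_n\le C\varepsilon$.

**Step 5: lower bound.** Pair $W-U$ in unweighted $L^2$ with the test function $\psi gH$. By (19) and Lemma 2, replacing $W-U$ by $u_*$ changes the pairing by at most $C\varepsilon^2/m^2$.

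The first term of $u_*$ contributes $\|gH\|_2^2\ge c\varepsilon^2/m$. The second contributes the conjugate of the $n$-th Fourier coefficient of $(gH)^2$. By integration by parts and (21), this has modulus at most $C\varepsilon^2m/n$. The pairing therefore has modulus at least $c\varepsilon^2/m$.

On the other hand, $|W-U|\le n\Delta_n$ and $\int|\psi gH|\le C\varepsilon/m$. So $n\Delta_n\ge c\varepsilon$. Together with (18), this proves (4). ∎

### B.4 The Criterion and the Rates

*Proof of Theorem 3.* If the order is bounded, then (5) holds, and BQ is consistent by Theorem 2. Assume that it is unbounded.

Each side of the equivalence implies $m=O(\log n)$. For (5), this follows from $m\asymp E$. For consistency, it follows from doubling and part 2 of Theorem 5, proved independently below, because the grid is $(1/n,2)$-spread. In either case (4) applies for all large $n$.

So $\Delta_n$ is bounded if and only if $e^E/(E\log^2E)=O(n)$. This is equivalent to
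$$e^E=O\big(n\log n\,(\log\log n)^2\big).$$
Indeed, the forward implication uses $E=O(\log n)$. For the converse, treat $E\le\frac12\log n$ and $E>\frac12\log n$ separately. Since $E(r)$ is nondecreasing, the displayed condition is equivalent to (5).

For the product kernel, the Gram matrix and the vector of kernel means are tensor powers. The weights are therefore the tensor power of the univariate weights, with $\ell^1$ norm $\|w\|_1^d$. The argument of Section 3.2 applies unchanged. ∎

*Proof of Theorem 4.* Insert the $W_0$ of Step 2 in (6). By (13), (19) and (11),
$$V\le\frac{CS(\pi n)}n\big(\|W_0-T\|_\sigma^2+\|T\|_2^2\big)\le CG(\pi n)\le CS(\Omega),\qquad\Omega=\pi n/e .$$
Extend $f$ to $\mathbb R$ with fixed compact support and $C^\alpha$ norm at most $C$. Then $\int_{|\omega|\ge r}|\hat f|^2\le Cr^{-2\alpha}$. A smooth low-pass filter gives a function $f_\Omega$ with spectrum in $[-\Omega,\Omega]$ such that $|\hat f_\Omega|\le|\hat f|$ and $\|f-f_\Omega\|_\infty\le C\Omega^{-\alpha}$.

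Since $m(r)\ge\alpha+1$ for large $r$, summing over dyadic frequency bands gives
$$\int|\hat f_\Omega|^2/S\le C\Omega^{-2\alpha}/S(\Omega).$$
By (3), the error on $f_\Omega$ is at most $Cn^{-\alpha}$. The error on $f-f_\Omega$ is at most $Cn^{-\alpha}(2+\Delta_n)$. This proves the upper bound.

For the lower bound, take an even smooth $\phi$ supported in $(-\frac12,\frac12)$, with $\phi(0)=1$ and $\int\phi=0$. The function
$$f(x)=cn^{-\alpha}\sum_j\mathrm{sgn}(w_j)\,\phi(nx-j)$$
lies in the unit ball and has integral zero over $[0,1]$. Its BQ estimate is $cn^{-\alpha}\|w\|_1$. Now $\|w\|_1\ge\Delta_n-1$. Also $\|w\|_1\ge c$, because BQ converges on a band-limited function with nonzero integral. Hence $\|w\|_1\ge c(1+\Delta_n)$. ∎

### B.5 Isotropic Kernels on Grids

*Proof of Theorem 5, part 1.* Here $b$ may change between lines, but depends only on $d$ and $\lambda$. By (12) and doubling,
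$$1/\sigma\le Ce^{bm}\max(|\theta|,1/n)^{2\beta}\qquad\text{on }[-\pi,\pi]^d .$$
Bound the last factor by $C\sum_l\max(|\theta_l|,1/n)^{2\beta}$. Then (13) gives $\|Y-T\|_\sigma\le Ce^{bm}n^{(d-1)/2}$.

Let $\mathbf W_0$ be the tensor power of the univariate rule in (10). Expand $\mathbf W_0-T$ as a telescoping sum over coordinates. By (13), $|\theta_l|^{\lceil m\rceil}\sqrt\sigma\le Ce^{bm}$. Each of the other $d-1$ factors has $L^2$ norm at most $Ce^{bm}\sqrt n$. Hence $\|\mathbf W_0-T\|_\sigma\le Ce^{bm}n^{(d-1)/2}$. The same expansion gives $\|T-U\|_2\le Cn^{(d-1)/2}$.

Since $\|W-Y\|_\sigma\le\|\mathbf W_0-Y\|_\sigma$, we obtain $\|W-U\|_2\le Ce^{bm}n^{(d-1)/2}$. Finally, $\Delta_n\le n^{-d}(n+1)^{d/2}\|W-U\|_2$. ∎

### B.6 Divergence on Spread Designs

*Proof of Theorem 5, part 2.* Constants now depend only on $d$, and the hypothesis lets us assume that $M$ is large. We construct a band-limited function that is small at every node but has a large integral.

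If $M=m(\kappa/h)$, put $r_*=\kappa/h$. Otherwise choose $r_*<\kappa/h$ with $m(r_*)=M$. Set
$$L=Mh/\kappa\le1,\qquad\varrho=\kappa/(hr_*)\ge1 .$$
Then $\varrho L=M/r_*$, and at least one of $L,\varrho$ equals $1$.

**Step 1: the variance is small.** Let $J=\lceil M\rceil$, and require $\kappa\le1/(2\gamma_d)$. Each $x\in[0,1]^d$ lies in a subcube of side $\gamma_dJh\le1$. By Lemma 1 and duality, there are coefficients $c_j$ on the nodes in that subcube, with $\sum|c_j|\le C_d^J$, that reproduce the value at $x$ of every polynomial of degree less than $J$. Taylor's theorem and the trivial bound give
$$\Big|e^{i\omega\cdot x}-\sum_jc_je^{i\omega\cdot x_j}\Big|\le C^M\min(1,h|\omega|)^M .$$
Square this and integrate against $S(|\omega|)\le S(r_*)(r_*/|\omega|)^{2M}$. This bounds the posterior variance of $f(x)$ uniformly in $x$. By Minkowski's inequality,
$$\sqrt V\le(C_2\kappa/\varrho)^Mh^{-d/2}\sqrt{S(r_*)},\tag{22}$$
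where $C_2$ does not depend on $\kappa$. Fix $\kappa$ so that also $3C_2\kappa\le\frac12$.

**Step 2: a boundary patch with few nodes.** Put $\eta=\eta_0/a^2$, where $\eta_0$ is a small constant. The hypothesis on $M$ gives $\eta^2L\ge h$. So the slab $x_1\le\eta^2L$ contains at most $a\eta^2L/h^d$ nodes.

By the pigeonhole principle, there is a point $x^0$ on the face $x_1=0$ with the following property. In the coordinates $y=(x-x^0)/L$, the patch
$$Z=[0,\eta^2]\times[-\eta,\eta]^{d-1}$$
lies in the domain and contains at most $Ca\eta^{d+1}M^d$ nodes. Put
$$Z_0=[0,\eta^2/4]\times\big[-\eta/(2\sqrt d),\,\eta/(2\sqrt d)\big]^{d-1}.$$

Counting dimensions gives a nonzero real polynomial $p$ that vanishes at the nodes in $Z$ and has degree at most $K\le C(a\eta)^{1/d}\eta M$ in each variable. Normalize it to have mean square $1$ on $Z_0$. With $\bar y=\max(1,|y|_\infty)$, expansion in Legendre polynomials on $Z_0$ gives
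$$|p(y)|\le\Gamma\,\bar y^{\,dK},\qquad\Gamma=(C/\eta^2)^{dK}.$$
Since $a\eta\le\eta^{1/2}$,
$$\log\Gamma\le C\eta^{1/(2d)}\log(C/\eta)\cdot\eta M.\tag{23}$$

**Step 3: the test function.** Let $\nu=\lfloor M/(24\sqrt d)\rfloor$. For small $\eta_0$ we have $dK\le\nu$. Write $\mathcal T_\nu$ for the Chebyshev polynomial, $\mathrm{sinc}\,t=\sin t/t$, and $\zeta=y_1+\sum_{l\ge2}y_l^2$. Define
$$\Phi(y)=p(y)\,\mathcal T_\nu\Big(1+\frac{\eta^2-\zeta}d\Big)\prod_{l=1}^d\mathrm{sinc}^{4\nu}(3y_l/\varrho),\qquad F(x)=\Phi(y)^2 .$$
The bound $|\mathcal T_\nu(t)|\le(2\max(1,|t|))^\nu$ gives
$$|\Phi(y)|\le\Gamma\,(3\bar y)^{3\nu}\min\big(1,\varrho/(3|y|_\infty)\big)^{4\nu}.\tag{24}$$

We claim that $F\le\Gamma^2$ at every node. In $Z$, the polynomial $p$ vanishes at the nodes. Elsewhere in $[0,1]\times[-1,1]^{d-1}$ we have $\eta^2\le\zeta\le d$, so the Chebyshev factor has modulus at most $1$. Nodes with $|y|_\infty>1$ exist only if $L<1$. Then $\varrho=1$, and (24) proves the claim.

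On $Z_0$ we have $\zeta\le\eta^2/2$. There the Chebyshev factor is at least $\frac12e^{c\nu\eta}$, and the sinc product is at least $e^{-C\nu\eta^2}$. For small $\eta_0$, therefore,
$$\int_{[0,1]^d}F\ge cL^d\eta^{d+1}e^{c\eta M}.\tag{25}$$

**Step 4: conclusion.** By the Paley–Wiener theorem, the spectrum of $F$ lies in the ball of radius $24\sqrt d\,\nu/(\varrho L)\le r_*$. By (24),
$$\|F\|_{L^2(\mathbb R^d)}\le CL^{d/2}\Gamma^2(3\varrho)^{6\nu+d/2}\le CL^{d/2}\Gamma^2(3\varrho)^M .$$
If $\mathrm{MSE}(v)\le4V$, then (3) and (22) bound the error of $v$ on $F$ by
$$C\,2^{-M}(M/\kappa)^{d/2}\,\Gamma^2\le\Gamma^2 .$$
Hence $\Gamma^2(1+\|v\|_1)\ge\int_{[0,1]^d}F$. For small $\eta_0$, (23) and (25) give
$$1+\|v\|_1\ge ch^d\eta^{d+1}e^{c\eta M}.$$
The hypothesis $M\ge Ca^4\log(2/h)$ absorbs the prefactor and the added $1$. This gives $\|v\|_1\ge\exp(cM/a^2)$. ∎

*Proof of Corollary 1.* Let $N$ be the number of nodes. Grids are $(1/n,2^d)$-spread. An elementary box of volume $1/q$ in the Halton bases contains exactly one of any $q$ consecutive Halton points. So the first $N$ points are $(CN^{-1/d},C')$-spread for large $N$.

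For independent uniform nodes, Chernoff's bound and the Borel–Cantelli lemma show that, almost surely for large $N$, Definition 2 holds with $h=C(\log N/N)^{1/d}$ and $a=C'\log N$.

In each case, Theorem 5 shows that $\|w\|_1$ grows faster than every power of $N$. In each case the nodes are also eventually $N^{-4}$-separated. For random nodes this follows from a union bound and Borel–Cantelli.

Place disjoint smooth bumps at the nodes, with the signs of the weights. This shows that, for each integer $\alpha$, the BQ functional has norm at least $c_\alpha N^{-4\alpha}\|w\|_1\to\infty$ with respect to the $C^\alpha$ norm. These functionals are therefore not equicontinuous on the Fréchet space $C^\infty([0,1]^d)$. By the Banach–Steinhaus theorem, they are unbounded at some $f\in C^\infty([0,1]^d)$. ∎
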